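# Tracking Equilibria of Drifting Matrix Games from Gradient Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated play of a zero-sum game whose $m\times n$ payoff matrix drifts and is never revealed. Each round shows only the two payoff vectors of the strategies played. We prove that for large games the minimax cumulative duality gap over $T$ rounds is $\widetilde\Theta(1+T^{2/5}V_T^{3/5})$, where $V_T$ is the total variation of the matrices. The upper bound is attained by a deterministic proximal point method that updates both strategies jointly and learns its own predictor of the matrix. It needs neither $T$ nor $V_T$, and its bound is polylogarithmic in $m$ and $n$. It also controls every single round: for all $W$ at once, the current gap is at most $W^{-3/2}$ plus the drift over the last $W$ rounds, up to logarithmic factors. The lower bound holds for randomized learners against an oblivious environment.

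**Keywords:** Time-Varying Games · Gradient Feedback · Duality Gap · Minimax Rate

## 1 Introduction

The time-varying matrix game problem was formulated by Cardoso et al. [5] and studied under gradient feedback by Zhang et al. [17]. In round $t$, a learner chooses mixed strategies $x_t\in\Delta_m$ and $y_t\in\Delta_n$ for a minimizing and a maximizing player. The environment holds a matrix $A_t\in[-1,1]^{m\times n}$ and reveals only $A_ty_t$ and $A_t^\top x_t$. The learner aims to stay near an equilibrium of the current game.

Such games arise in boosting and group-robust learning on drifting data, where rows are hypotheses and columns are examples or groups. These games are large, so bounds should depend only logarithmically on $m$ and $n$.

Two quantities describe the problem.

1) The *duality gap* measures performance:
$$
\mathrm{gap}_t=\max_{y\in\Delta_n}x_t^\top A_ty-\min_{x\in\Delta_m}x^\top A_ty_t,\qquad \text{D-Gap}_T=\sum_{t=1}^T\mathrm{gap}_t .
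$$

2) The *drift* measures nonstationarity:
$$
\rho_t=\|A_t-A_{t-1}\|_{\max},\qquad V_T=\sum_{t=2}^T\rho_t,\qquad V_T^{(2)}=\sum_{t=2}^T\rho_t^2 .
$$

Zhang et al. [17] gave uncoupled dynamics with
$$
\text{D-Gap}_T=\widetilde O\Big(\min\big\{T^{3/4}(1+Q_T)^{1/4},\ T^{1/2}(1+Q_T^{3/2}+P_TQ_T)^{1/2}\big\}\Big),
$$
up to polynomial factors in $m$ and $n$. Here $P_T$ is the path length of the equilibria, and $Q_T\ge V_T^{(2)}$ combines several measures of nonstationarity. They gave no matching lower bound, and the best possible dependence on the drift has remained open.

**Table 1.** Bounds on $\text{D-Gap}_T$.

| Feedback and protocol | In terms of $V_T$ | In terms of $V_T^{(2)}\le Q_T$ | Source |
|---|---|---|---|
| Whole matrix, joint | $O(1+V_T)$ | | [13] |
| Gradients, uncoupled | | $\mathrm{poly}(m,n)\,\widetilde O\big(T^{3/4}(1+Q_T)^{1/4}\big)$ | [17] |
| Gradients, joint | $\widetilde O\big(1+T^{2/5}V_T^{3/5}\big)$ | $\widetilde O\big(1+T^{7/10}(V_T^{(2)})^{3/10}\big)$ | Corollary 1 |
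| Gradients, any learner | $\widetilde\Omega\big(1+T^{2/5}V_T^{3/5}\big)$ | $\widetilde\Omega\big(1+T^{7/10}(V_T^{(2)})^{3/10}\big)$ | Theorem 1 |

**Contributions.** We determine the dimension-free minimax rate under gradient feedback, for both $V_T$ and $V_T^{(2)}$, up to logarithmic factors (Table 1). If the matrix moves by $\rho$ per round, the best achievable average gap is $\widetilde\Theta(\rho^{3/5})$. This is larger than the order $\rho$ available when the matrix is revealed. It is smaller than the order $\rho^{1/2}$ suggested by balancing the classical $1/t$ convergence rate against drift. Our upper bound follows from a guarantee that holds in every round and adapts to the best look-back window.

The upper bound concerns the joint protocol, in which one learner sees both payoff vectors. The lower bound also covers uncoupled players. We do not show that uncoupled players can attain it.

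**Related Work.** For a fixed game, optimistic mirror descent makes the average strategies converge at rate $\widetilde O(1/t)$ [15]. Cai et al. [4] transfer this rate to the strategies actually played, by playing averages and differencing the feedback. Karmarkar, O'Carroll and Sidford [9, 10] compute an $\epsilon$-equilibrium with $\widetilde O(\epsilon^{-2/3})$ matrix-vector queries. Kornowski and Shamir [11] show that this is optimal for deterministic algorithms, and Wu and Fang [16] prove lower bounds for randomized ones. The query algorithms do not directly solve our problem. Their queries need not be near equilibrium, and their analysis assumes that every answer comes from the same matrix.

For changing games, Anagnostides et al. [2] bound the equilibrium gaps of optimistic gradient descent through the variation of the matrices and of their equilibria. Liu et al. [12] bound a discounted regret through similar quantities. Meng and Liu [13] obtain an $O(1+V_T)$ duality gap when the whole payoff function is revealed.

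Our algorithm builds on several earlier ideas:

- a joint proximal step on a convex-concave predictor [13];
- playing averages and differencing the feedback [4];
- learning the matrix in a locally weighted Frobenius norm [9, 10], here by a least-mean-squares update [6] in the manner of [7];
- a step-size condition of Monteiro–Svaiter type [14].

We add a penalty on the coordinatewise running maximum of the iterates, which leads to a short analysis that tolerates drift. The mass of this running maximum also appears in multi-distribution learning [18], and the penalty acts like the negative regret terms of [1].

## 2 Preliminaries

The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $m,n,T$. The norm $\|\cdot\|_{\max}$ is the largest absolute entry. Products, quotients, roots, logarithms and the maximum $\vee$ of vectors are taken coordinatewise.

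Let $Z=\Delta_m\times\Delta_n$. A vector $z\in\mathbb R^{m+n}$ has two *blocks*, $z^x$ and $z^y$. Define
$$
J(B)=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix},\qquad \Gamma(g)=\max_{u\in Z}\langle -g,u\rangle .
$$
Write $J_t=J(A_t)$ and $p_t=(x_t,y_t)$. The feedback in round $t$ is $G_t=J_tp_t$, and $\mathrm{gap}_t=\Gamma(G_t)$. The function $\Gamma$ is subadditive and positively homogeneous. For $z\in Z$,
$$
|\Gamma(g)-\Gamma(g')|\le2\|g-g'\|_\infty,\quad \langle J(B)z,z\rangle=0,\quad \Gamma(J(B)z)\ge0,\quad \|J(B)z\|_\infty\le\|B\|_{\max}. \tag{1}
$$
For $z,z'\in Z$, let $\mathrm{KL}(z\|z')=\sum_iz_i\ln(z_i/z_i')$. We use the standard inequality $\mathrm{KL}(z\|z')\ge\|\sqrt z-\sqrt{z'}\|_2^2$. Finally, set
$$
\Lambda=4+\ln(mn),\qquad \kappa=\frac1{24\sqrt\Lambda}.
$$

## 3 Main Results

We first fix the protocol and state the lower bound. We then give a procedure that halves the current gap when the drift is small, and iterate it to obtain the upper bound. All proofs are in the Technical Appendix.

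### 3.1 Assumptions

**Assumption 1.** Every $A_t$ belongs to $[-1,1]^{m\times n}$.

**Assumption 2.** The pair $p_t$ is a function of $G_1,\dots,G_{t-1}$ and the learner's own randomness.

The learner has no side queries, so every gradient it sees is charged as a round of play. Our upper bounds hold for every realized sequence of matrices, and hence against adaptive environments.

### 3.2 Discussion on Performance Metrics

The duality gap bounds the individual regret of each player. It also bounds the dynamic Nash equilibrium regret $|\sum_t x_t^\top A_ty_t-\sum_t\min_x\max_yx^\top A_ty|$ [17]. Our cumulative upper bounds therefore apply to these metrics as well. The lower bound concerns the duality gap only.

A cumulative bound allows occasional rounds with a large gap. To state a guarantee for each round, we define the drift within the last $W$ rounds:
$$
V_{t,W}=\sum_{\tau=t-W+2}^t\rho_\tau,\qquad 1\le W\le t .
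$$

### 3.3 Duality Gap Lower Bound

**Theorem 1 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $T\ge2$, $T^{-5/2}\le\rho\le1$ and $m,n\ge CT^6$. For every randomized learner satisfying Assumption 2, there is a fixed sequence $A_1,\dots,A_T$ satisfying Assumption 1, with $\rho_t\le\rho$ for all $t$, such that*
$$
\mathbb E\,[\text{D-Gap}_T]\ge \frac{c\,T\rho^{3/5}}{\sqrt{\ln T}} .
$$

For a budget $V\le T$ on $V_T$, take $\rho=V/T$. For the same budget on $V_T^{(2)}$, take $\rho=\sqrt{V/T}$. If $\rho<T^{-5/2}$, then $T\rho^{3/5}<1$. The first round alone costs $1$ in expectation against the constant matrix $\pm s\mathbf 1^\top$, where $s$ is a nonconstant sign vector and the sign is random. Together these facts give the last row of Table 1.

Replacing one hard game by another would use too much drift. The construction instead plants many hard games at random locations of a large matrix from the start, and a tiny amount of noise conceals them. A bonus of size $\epsilon$ on the columns of one planted game forces the learner to solve that game, which takes about $\epsilon^{-2/3}$ rounds. The bonus then moves on. The drift per round is about $\epsilon^{5/3}$, while the gap stays near $\epsilon$.

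### 3.4 Proximal Point Method with a Learned Predictor

The algorithm runs in epochs. The last round before an epoch is its *anchor*. Within an epoch, we count rounds from the anchor, which has index $0$. The *target* of the epoch is $\gamma=\Gamma(G_0)/2$.

The epoch computes proximal points $z_1,z_2,\dots$ and gradually moves the weight of the played pair from $p_0$ onto them. Differences of the feedback give an estimate $g_s$ of the gradient at $z_s$. Given a model $B_s$ of the matrix, the predictor is
$$
h_s(x,y)=\langle g_{s-1}^x,x\rangle-\langle g_{s-1}^y,y\rangle+(x-z_{s-1}^x)^\top B_s(y-z_{s-1}^y).
$$

Let $\tilde z_{s-1}\in Z$ be the current proximal center. Let $\mu_{s-1}$ be the *envelope*, a coordinatewise running maximum of the earlier points. Put
$$
R_s(z)=\sum_i\Big[z_i\ln\frac{z_i}{\tilde z_{s-1,i}}+\psi(z_i,\mu_{s-1,i})\Big],\qquad
\psi(a,b)=\begin{cases}a\ln\frac ab-a+b,&a>b,\\0,&a\le b,\end{cases}
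$$
and let $R_s^x,R_s^y$ be the parts of this sum on the two blocks. The joint proximal step is
$$
z_s(\eta)=\arg\min_{x\in\Delta_m}\max_{y\in\Delta_n}\ \eta h_s(x,y)+R_s^x(x)-R_s^y(y). \tag{2}
$$
The objective is continuous and strictly convex-concave. Its saddle point is therefore unique and continuous in $\eta$, and the entropy term makes all its coordinates positive. In particular,
$$
\phi_s(\eta)=\eta\,\big\|\sqrt{z_s(\eta)}-\sqrt{z_{s-1}}\big\|_2
$$
is continuous, with $\phi_s(0)=0$.

---

**Algorithm 1.** One epoch

**Require:** the anchor pair $p_0$ and its feedback $G_0$, with $\gamma=\Gamma(G_0)/2>0$.

**Initialize:** $S=2\Lambda/\gamma$, $H_0=0$, $\eta_0=1$, $z_0=p_0$, $g_0=G_0$, $B_1=0$. Let $\tilde z_0$ be the uniform pair and $\mu_0=z_0\vee\tilde z_0$.

**For** $s=1,\dots,\lceil25(\Lambda S)^{2/3}\rceil$:

1. Let $\bar\eta=\min\{2\eta_{s-1},S-H_{s-1}\}$. If $\phi_s(\bar\eta)\le\kappa$, set $\eta_s=\bar\eta$. Otherwise find $\eta_s\in(0,\bar\eta)$ with $\phi_s(\eta_s)\in[\kappa/2,\kappa]$ by bisection. Set $z_s=z_s(\eta_s)$.
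2. Predict $\hat g_s=g_{s-1}+J(B_s)(z_s-z_{s-1})$ and $\hat G_s=G_{s-1}+\frac{\eta_s}S(\hat g_s-G_0)$. If $\Gamma(\hat G_s)>4\gamma$, end the epoch without playing.
3. Play $p_s=p_{s-1}+\frac{\eta_s}S(z_s-p_0)$ and observe $G_s$.
4. Set $a_s=S(G_s-\hat G_s)$, $\ g_s=\hat g_s+a_s/\eta_s$, $\ v_s=\eta_s(z_s-z_{s-1})$ and $H_s=H_{s-1}+\eta_s$.
5. Set $\mu_s=\mu_{s-1}\vee z_s$. Let $\tilde z_s$ be $z_se^{-a_s}$, normalized on each block.
6. With entrywise clipping to $[-1,1]$, set
$$
B_{s+1}=\operatorname{clip}\Big(B_s+\tfrac1{8\kappa^2}\big[a_s^x(v_s^y/\mu_s^y)^\top-(v_s^x/\mu_s^x)(a_s^y)^\top\big]\Big).
$$
7. If $H_s=S$, end the epoch.

---

Problem (2) involves only known quantities, so solving it uses no feedback. We assume it is solved exactly.

**Theorem 2 (One Epoch).** *Under Assumption 1, Algorithm 1 plays pairs in $Z$ and has the following properties.*

*(i) It plays at least one and at most $26(2\Lambda^2/\gamma)^{2/3}$ rounds. Each of them satisfies $\mathrm{gap}_s\le5\gamma+6(\rho_s+\rho_{s-1})$, where $\rho_0$ is read as $0$.*

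*(ii) If it plays round $N$ and $\rho_1+\dots+\rho_N\le\gamma/(72\Lambda)$, then $\mathrm{gap}_N\le3\gamma$. If in addition $N$ is its last round, then $\mathrm{gap}_N\le\gamma$.*

The envelope is what removes polynomial dependence on the dimension. The model needs to be accurate only in the Frobenius norm with weights $\mu_i\mu_j$, and the cost of learning it in this norm is of order $\|\mu\|_1^2$. The penalty $\psi$ keeps $\|\mu\|_1\le4\Lambda$, while costing any comparator only $\ln(mn)$.

### 3.5 Adapting to Unknown Drift

The learner observes its own gap, so the current gap can set the next target.

---

**Algorithm 2.** Equilibrium tracking

Play the uniform pair in round 1. Then repeat the following.

1. If the last played pair had positive gap, run Algorithm 1 with that round as the anchor.
2. Otherwise play the same pair once more. This counts as a one-round epoch with target $0$.

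---

**Theorem 3 (Performance of Algorithm 2).** *Under Assumption 1, in every round $t$,*
$$
\mathrm{gap}_t=O\Big(\min_{1\le W\le t}\big\{\Lambda^2W^{-3/2}+\Lambda V_{t,W}\big\}\Big),
$$
*with an absolute implied constant.*

**Corollary 1.** *For every $T$, Algorithm 2 satisfies all of*
$$
\begin{aligned}
\text{D-Gap}_T&=O\big(\Lambda^2+\Lambda^{7/5}\,T^{2/5}V_T^{3/5}\big),\\
\text{D-Gap}_T&=O\big(\Lambda^2+\Lambda^{7/5}\,T^{7/10}(V_T^{(2)})^{3/10}\big),\\
\text{D-Gap}_T&=O\Big(\Lambda^2\Big(1+\sum_{t=2}^T\rho_t^{1/3}\Big)\Big).
\end{aligned}
$$

The first two bounds match Theorem 1 up to logarithmic factors. Since $V_T^{(2)}\le\min\{4T,Q_T\}$, the second improves on the rate $T^{3/4}(1+Q_T)^{1/4}$ and needs no control on the movement of the equilibria. The third has no explicit dependence on the horizon. For example, each abrupt change of the game costs only $O(\Lambda^2)$.

## 4 Conclusion

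Under gradient feedback, the dimension-free minimax duality gap of a drifting matrix game is $\widetilde\Theta(1+T^{2/5}V_T^{3/5})$. A joint proximal point method with a learned predictor attains it without tuning. Our results do not determine whether uncoupled players can reach this rate. They also leave aside the exact dependence on $m$ and $n$ for games too small for Theorem 1.

# Technical Appendix

## A Proof of Theorem 1

**Parameters.** Set
$$
q=\lceil\rho^{-2/5}\rceil\le T,\qquad P=\lfloor T/q\rfloor,\qquad k=100q,\qquad \lambda=2+2\sqrt{2\ln(8\cdot10^4T^2)},
$$
$$
\beta=\frac1{10\sqrt k},\qquad \epsilon=\frac1{100\lambda k^{3/2}},\qquad \sigma=\frac{\epsilon}{48q},\qquad b=\Big\lceil\frac{125kT}\sigma\Big\rceil .
$$
We use square matrices of order $2kbP=O(T^6)$. Larger sizes follow by duplicating rows and columns. The first $Pq$ rounds form $P$ phases of length $q$.

**Construction.** Split the indices into $P$ groups, each made of $b$ sets of size $2k$. For each $j\le P$, let $I_j$ be a uniformly random set of group $j$. Let $C_j$ be a $k\times k$ matrix of independent standard Gaussians. Let $F\in\mathbb R^{2k\times k}$ be the identity stacked on top of its negative, and define
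$$
M_j=\lambda^{-1}F\big(C_jF^\top-\beta e_1\mathbf 1^\top\big).
$$
Let $U_j$ equal $M_j$ on $I_j\times I_j$ and zero elsewhere.

In the $r$-th round of phase $j$, let $o_t=\alpha_r\mathbf 1_{I_j}$, where $\alpha_r=\epsilon\min\{r,q+1-r\}/q$. After the last phase, let $o_t=0$. Put
$$
\bar A_t=\sum_{j=1}^PU_j+\mathbf 1o_t^\top,\qquad
A_t=\bar A_t+\nu_t\mathbf 1^\top+\mathbf 1(\nu_t')^\top+\nu_t''\mathbf 1\mathbf 1^\top .
$$
The coordinates of $\nu_t,\nu'_t$ and the scalar $\nu_t''$ are uniform on $[-\sigma,\sigma]$. All random choices are independent. For every realization,
$$
\rho_t\le\epsilon/q+6\sigma\le2\epsilon/q\le q^{-5/2}\le\rho .
$$

Call a realization *valid* if all Gaussian entries have absolute value at most $\lambda/2-1$. There are $Pk^2\le10^4T^2$ such entries, so a union bound shows that validity has probability at least $3/4$. A valid realization has $\|A_t\|_{\max}\le\frac12+\epsilon+3\sigma\le1$. We extend the learner arbitrarily to feedback from invalid realizations.

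**Good phases.** Let $y_{t,I_j}$ be the restriction of $y_t$ to $I_j$. Call phase $j$ *good* if both of the following hold:

- (a) $\|C_j^{-1}e_1\|_2\le10$;
- (b) $e_1$ is at distance at least $1/(10\sqrt k)$ from the span of $\{C_jF^\top y_{t,I_j}: t\text{ in phase }j\}$.

Let $t$ be the $r$-th round of a good phase. By (a), $\|\beta C_j^{-1}e_1\|_1\le1$. Hence some probability vector $y^*$ supported on $I_j$ has $F^\top y^*_{I_j}=\beta C_j^{-1}e_1$. This gives $\bar A_ty^*=\alpha_r\mathbf 1$, so $\max_yx_t^\top\bar A_ty\ge\alpha_r$.

Let $\omega=\|y_{t,I_j}\|_1$. Considering only the rows in $I_j$ and using (b), we get
$$
\min_xx^\top\bar A_ty_t\le\alpha_r\omega-\lambda^{-1}\big\|C_jF^\top y_{t,I_j}-\beta\omega e_1\big\|_\infty\le\alpha_r\omega-\frac{\beta\omega}{10\lambda k}=(\alpha_r-\epsilon)\omega\le0 .
$$
Since $\|A_t-\bar A_t\|_{\max}\le3\sigma$, it follows that $\mathrm{gap}_t\ge\alpha_r-6\sigma$. A good phase therefore contributes at least $q\epsilon/4-6q\sigma\ge q\epsilon/8$ to the duality gap.

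**Probability of a good phase.** Fix $j$. Consider a hybrid experiment in which $U_j$ is omitted from $A_t$ in all rounds before phase $j$. There, the history before phase $j$ is independent of $(C_j,I_j)$. Each round of phase $j$ can be simulated with one query $(u,v)\mapsto(C_j^\top u,C_jv)$, where $u=F^\top x_{t,I_j}$ and $v=F^\top y_{t,I_j}$. By Lemma 1 below, (b) holds with probability at least $0.85$.

The quantity $1/\|C_j^{-1}e_1\|_2$ is the distance from the first row of $C_j$ to the span of the other rows. It is distributed as the absolute value of a standard Gaussian, so (a) fails with probability at most $0.08$. Thus phase $j$ is good with probability at least $0.77$ in the hybrid experiment.

We now compare the two experiments. At a pair $(x,y)\in Z$, the matrix $U_j$ produces the same feedback as
$$
U_jy\,\mathbf 1^\top+\mathbf 1\,x^\top U_j-(x^\top U_jy)\mathbf 1\mathbf 1^\top .
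$$
Including $U_j$ in round $t$ therefore has the same effect on the feedback as shifting $(\nu_t,\nu_t',\nu_t'')$ by
$$
\delta_t=(U_jy_t,\ U_j^\top x_t,\ -x_t^\top U_jy_t).
$$
This shift changes the law of the noise by at most $\|\delta_t\|_1/(2\sigma)$ in total variation.

Before phase $j$ of the hybrid experiment, each player puts expected mass at most $1/b$ on $I_j$. The matrix $M_j$ is independent of these masses, and its entries have expected absolute value at most $1$. Hence $\mathbb E\|\delta_t\|_1\le(4k+1)/b\le5k/b$.

Give the two experiments the same pairs $(C_i,I_i)$ and the same learner randomness. Couple their feedback maximally for as long as their histories agree. The probability that they separate before phase $j$ is at most $5kT/(2b\sigma)\le0.02$. If they have not separated by then, they never do. So phase $j$ is good with probability at least $3/4$ in the real experiment.

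**Conclusion.** For each $j$, with probability at least $1/2$ the realization is valid and phase $j$ is good. Gaps are nonnegative and $Pq\ge T/2$, so
$$
\mathbb E\big[\text{D-Gap}_T\,\mathbb 1\{\text{valid}\}\big]\ge\frac P2\cdot\frac{q\epsilon}8\ge\frac{T\epsilon}{32}.
$$
Some valid realization attains this bound in expectation over the learner's randomness. Finally, $q\le2\rho^{-2/5}$ gives $\epsilon=\Omega(\rho^{3/5}/\sqrt{\ln T})$. ∎

The next lemma supplies the hardness of one fixed game. Hardness of this kind is known [11, 16], and we prove the distributional form that we need. The proof uses Gaussian conditioning, as in [3], together with the chi variables that appear in the bidiagonalization of a Gaussian matrix [8].

**Lemma 1.** *Let $k=100q$, and let $C$ be a $k\times k$ standard Gaussian matrix. A randomized algorithm makes $q$ adaptive queries $(u,v)\mapsto(C^\top u,Cv)$. With probability at least $0.85$, the vector $e_1$ is at distance at least $1/(10\sqrt k)$ from the span of the answers $Cv$.*

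*Proof.* Treat each query as a left query $u$ followed by a right query $v$. We maintain a record consisting of a subspace $\mathcal L$, orthonormal vectors $v_1,\dots,v_r$ spanning a subspace $\mathcal R$, and their images $c_i=Cv_i$. Both subspaces start at $\{0\}$. The invariant is that, conditionally on the record and the algorithm's randomness,
$$
C\overset{d}{=}\sum_{i\le r}c_iv_i^\top+\Pi_{\mathcal L^\perp}\tilde C\,\Pi_{\mathcal R^\perp}, \tag{3}
$$
where $\tilde C$ is a fresh standard Gaussian matrix and $\Pi$ denotes orthogonal projection. Right queries in $\mathcal R$ and left queries in $\mathcal L$ are answered from the record. For any other query, we first extend the record.

- *Right query.* Let $v_{r+1}$ be its normalized component in $\mathcal R^\perp$. Then $c_{r+1}\sim\mathcal N(0,\Pi_{\mathcal L^\perp})$.
- *Left query.* Let $u$ be its normalized component in $\mathcal L^\perp$. Write $\Pi_{\mathcal R^\perp}C^\top u=\chi v_{r+1}$, with $\chi>0$ and $\|v_{r+1}\|_2=1$. Then $\chi^2$ is chi-squared with $k-r$ degrees of freedom, and $v_{r+1}$ is an independent uniform unit vector of $\mathcal R^\perp$. Add $u$ to $\mathcal L$. With this new $\mathcal L$, we have $c_{r+1}\sim\mathcal N(\chi u,\Pi_{\mathcal L^\perp})$.

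Orthogonal components of a Gaussian matrix are independent, so both operations preserve (3). These sampling rules generate the whole interaction without reference to $C$. Every answer $Cv$ lies in the span of the $c_i$, and $r\le2q$ throughout.

Define a modified process by the same rules, except that $\chi^2$ has $k-1-r$ degrees of freedom. It can be realized from a $k\times(k-1)$ standard Gaussian matrix $C'$, using auxiliary orthonormal vectors $v_i'\in\mathbb R^{k-1}$ with span $\mathcal R'$:

- At a new right query, let $v'_{r+1}$ be any unit vector orthogonal to $\mathcal R'$, chosen as a function of the past.
- At a new left query, define $\chi v'_{r+1}=\Pi_{\mathcal R'^\perp}C'^\top u$, and draw the uniform unit vector $v_{r+1}\in\mathcal R^\perp$ independently.

In both cases set $c_{r+1}=C'v'_{r+1}$. Invariant (3), applied to $C'$, shows that this realization has the modified law.

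In the modified process, all $c_i$ thus lie in the range of $C'$, which is a uniformly random hyperplane. The distance from $e_1$ to this hyperplane is the absolute value of the first coordinate of a uniform unit vector. That coordinate has density at most $\sqrt{k/(2\pi)}$. So the distance is below $1/(10\sqrt k)$ with probability at most $0.1$.

The two processes differ only in the laws of at most $q$ variables $\chi^2$. These are gamma laws with a common scale and shapes $\alpha=(k-r)/2$ and $\alpha-\frac12$. Their KL divergence is a Bregman divergence of the log-gamma function, whose second derivative at $x>1$ is at most $1/(x-1)$. Each divergence is therefore at most
$$
\frac1{8(\alpha-3/2)}=\frac1{4(k-r-3)}\le\frac1{2k}.
$$
By the chain rule and Pinsker's inequality, the two processes are within total variation $\sqrt{q/(4k)}=0.05$. The lemma follows. ∎

## B Proof of Theorem 2

**Identities.** Lines 2–4 give $G_s=G_{s-1}+\frac{\eta_s}S(g_s-G_0)$. Hence
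$$
p_N=\Big(1-\frac{H_N}S\Big)p_0+\frac1S\sum_{s=1}^N\eta_sz_s,\qquad
G_N=\Big(1-\frac{H_N}S\Big)G_0+\frac1S\sum_{s=1}^N\eta_sg_s. \tag{4}
$$
Since $H_N\le S$, we have $p_N\in Z$. Substituting $G_s=J_sp_s$ gives
$$
g_s=G_0+J_s(z_s-p_0)+\frac S{\eta_s}(J_s-J_{s-1})p_{s-1}. \tag{5}
$$
This also holds for $s=0$ if the last term is dropped.

Let $D_s=\|\sqrt{z_s}-\sqrt{z_{s-1}}\|_2$, so that $\eta_sD_s\le\kappa$. Write $z_s-z_{s-1}=(\sqrt{z_s}-\sqrt{z_{s-1}})(\sqrt{z_s}+\sqrt{z_{s-1}})$. By Cauchy–Schwarz, each block of $v_s$ has $\ell_1$ norm at most $2\kappa$. Moreover, $z_s\vee z_{s-1}\le\mu_s$. For all $B,B'\in[-1,1]^{m\times n}$, we conclude that
$$
\|(J(B)-J(B'))v_s\|_\infty\le4\kappa,\qquad \sum_i\frac{v_{s,i}^2}{\mu_{s,i}}\le4\kappa^2. \tag{6}
$$

**Part (i).** We have $\gamma\le1$ and $\Lambda S=2\Lambda^2/\gamma$, so the loop has at most $26(2\Lambda^2/\gamma)^{2/3}$ iterations. By definition, $a_s=\eta_s(g_s-g_{s-1})-J(B_s)v_s$. Using (5),
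$$
\begin{aligned}
a_s={}&(J_s-J(B_s))v_s+\eta_s(J_s-J_{s-1})(z_{s-1}-p_0)\\
&+S(J_s-J_{s-1})p_{s-1}-S\frac{\eta_s}{\eta_{s-1}}(J_{s-1}-J_{s-2})p_{s-2},
\end{aligned}
$$
where the last term is absent for $s=1$. Since $\eta_s\le\min\{S,2\eta_{s-1}\}$, (1) and (6) give
$$
\|a_s\|_\infty\le4\kappa+3S(\rho_s+\rho_{s-1}).
$$
A played round has passed the test in line 2, and $G_s=\hat G_s+a_s/S$. Therefore
$$
\mathrm{gap}_s\le4\gamma+2\|a_s\|_\infty/S\le5\gamma+6(\rho_s+\rho_{s-1}).
$$
We show below that at least one round is played.

**Part (ii).** Suppose that $N$ rounds have been played with total drift at most $\gamma/(72\Lambda)$. Lemma 2 below and (4) give
$$
\mathrm{gap}_N\le\Big(1-\frac{H_N}S\Big)2\gamma+\frac{2\Lambda}S=\Big(1-\frac{H_N}S\Big)2\gamma+\gamma . \tag{7}
$$
This is at most $3\gamma$, and at most $\gamma$ if $H_N=S$. It remains to show that the epoch plays another round whenever $H_N<S$.

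In that case, every $s\le N$ has either $\eta_s=2\eta_{s-1}$ or $\eta_sD_s\ge\kappa/2$. Thus $\eta_s^{-2}\le\frac14\eta_{s-1}^{-2}+4D_s^2/\kappa^2$. Summing and using Lemma 2,
$$
\sum_{s=1}^N\eta_s^{-2}\le\frac43\Big(\frac14+\frac{20\Lambda}{\kappa^2}\Big)=\frac13+15360\Lambda^2\le25^3\Lambda^2 .
$$
Hölder's inequality now gives
$$
N\le\Big(\sum_{s=1}^N\eta_s\Big)^{2/3}\Big(\sum_{s=1}^N\eta_s^{-2}\Big)^{1/3}<25(\Lambda S)^{2/3}.
$$
So the loop reaches iteration $N+1$.

The prediction $\hat G_{N+1}$ does not depend on $A_{N+1}$. To bound it, we may therefore suppose that round $N+1$ is played with $A_{N+1}=A_N$. Lemma 2 and (7) then apply to $N+1$ rounds and give
$$
\Gamma(\hat G_{N+1})\le3\gamma+2\|a_{N+1}\|_\infty/S\le3\gamma+\gamma/\Lambda\le4\gamma .
$$
Hence the test in line 2 is passed, which proves (ii). The same argument with $N=0$ shows that the first round is always played. ∎

**Lemma 2.** *Run Algorithm 1 with the test in line 2 disabled. Suppose it plays $N$ rounds and $\sum_{s=1}^N\rho_s\le\gamma/(72\Lambda)$. Then*
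$$
\max_{s\le N}\|a_s\|_\infty\le1,\qquad \Gamma\Big(\sum_{s=1}^N\eta_sg_s\Big)\le2\Lambda,\qquad \sum_{s=1}^ND_s^2\le5\Lambda .
$$

*Proof.* **Drift as a summable error.** Let $\xi_s=g_s-J_0z_s$, so that $\xi_0=0$. By (5),
$$
\xi_s=(J_s-J_0)(z_s-p_0)+\frac S{\eta_s}(J_s-J_{s-1})p_{s-1}.
$$
Since $H_N\le S$,
$$
\sum_{s=1}^N\eta_s\|\xi_s\|_\infty\le3S\sum_{s=1}^N\rho_s\le\frac1{12}. \tag{8}
$$
Put $E_s=J_0-J(B_s)$ and $\zeta_s=\eta_s(\xi_s-\xi_{s-1})$. Using $\eta_s\le2\eta_{s-1}$, we obtain
$$
a_s=E_sv_s+\zeta_s,\qquad \sum_{s=1}^N\|\zeta_s\|_\infty\le\frac14 . \tag{9}
$$
With (6), this gives $\|a_s\|_\infty\le4\kappa+\frac14\le1$, which is the first claim.

Write $L=\sum_{s=1}^N\eta_sg_s$. From (1) and (8),
$$
\sum_{s=1}^N\eta_s\langle g_s,z_s\rangle\ge-\frac16,\qquad \Gamma(L)\ge-\frac16 . \tag{10}
$$

**The proximal inequality.** Let $b_s=\ln(\mu_s/\mu_{s-1})$. This is the gradient at $z_s$ of the penalty $\sum_i\psi(z_i,\mu_{s-1,i})$. The optimality conditions of (2) say that $\eta_s\hat g_s+b_s+\ln(z_s/\tilde z_{s-1})$ is constant on each block. By line 5, so is $a_s+\ln(\tilde z_s/z_s)$. For every $u\in Z$, it follows that
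$$
\begin{aligned}
\langle\eta_s\hat g_s+b_s,z_s-u\rangle&=\mathrm{KL}(u\|\tilde z_{s-1})-\mathrm{KL}(u\|z_s)-\mathrm{KL}(z_s\|\tilde z_{s-1}),\\
\langle a_s,z_s-u\rangle&=\mathrm{KL}(u\|z_s)-\mathrm{KL}(u\|\tilde z_s)+\mathrm{KL}(z_s\|\tilde z_s).
\end{aligned}
$$
Define
$$
X=\sum_{s=1}^N\mathrm{KL}(z_s\|\tilde z_{s-1}),\qquad Y=\sum_{s=1}^N\mathrm{KL}(z_s\|\tilde z_s),\qquad K_s=\|\mu_s\|_1 .
$$
Add the two identities, use $\eta_s\hat g_s+a_s=\eta_sg_s$, and sum over $s$:
$$
\sum_{s=1}^N\eta_s\langle g_s,z_s-u\rangle+\sum_{s=1}^N\langle b_s,z_s\rangle+X\le\mathrm{KL}(u\|\tilde z_0)+\Big\langle\ln\frac{\mu_N}{\mu_0},u\Big\rangle+Y .
$$
The first two terms on the right are each at most $\ln(mn)$, because $\tilde z_0$ is uniform and $\tilde z_0\le\mu_0\le\mu_N\le\mathbf 1$.

Wherever $b_{s,i}>0$, we have $z_{s,i}=\mu_{s,i}$. The inequality $a\ln(a/b)\ge a-b$ then gives $\langle b_s,z_s\rangle\ge K_s-K_{s-1}$. Also $K_0\le4$. Maximizing over $u$ and using (10), we obtain
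$$
\Big(\Gamma(L)+\frac16\Big)+K_N+X\le2\ln(mn)+\frac{13}3+Y\le2\Lambda+Y . \tag{11}
$$
All three terms on the left are nonnegative.

**Bounding $Y$.** On each block, the contribution to $\mathrm{KL}(z_s\|\tilde z_s)$ is $\sum_iz_{s,i}a_{s,i}+\ln\sum_iz_{s,i}e^{-a_{s,i}}$. Use $\ln x\le x-1$, and $e^{-a}-1+a\le a^2$ for $|a|\le1$. This gives
$$
\mathrm{KL}(z_s\|\tilde z_s)\le\sum_iz_{s,i}a_{s,i}^2\le\sum_i\mu_{s,i}a_{s,i}^2 .
$$
By Lemma 3 below and (9),
$$
Y\le32\kappa^2K_N^2+\frac{K_N}4=\frac{K_N^2}{18\Lambda}+\frac{K_N}4 . \tag{12}
$$

**Closing the argument.** We show by induction on $N$ that $K_N\le4\Lambda$. This holds for $N=0$, and the hypothesis of the lemma passes to prefixes. If $K_{N-1}\le4\Lambda$, then $K_N\le4\Lambda+2\le4.5\Lambda$. So (12) gives $Y\le K_N/2$, and (11) becomes
$$
\Big(\Gamma(L)+\frac16\Big)+\frac{K_N}2+X\le2\Lambda .
$$
Hence $K_N\le4\Lambda$, $\ \Gamma(L)\le2\Lambda$ and $X+Y\le2\Lambda$.

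Finally, $D_1^2\le4$. For $s\ge2$, the triangle inequality through $\sqrt{\tilde z_{s-1}}$ gives
$$
D_s^2\le2\,\mathrm{KL}(z_s\|\tilde z_{s-1})+2\,\mathrm{KL}(z_{s-1}\|\tilde z_{s-1}).
$$
Thus $\sum_sD_s^2\le4+2(X+Y)\le5\Lambda$. ∎

**Lemma 3.** *With $E_s=J_0-J(B_s)$, $\ \zeta_s=a_s-E_sv_s$ and $K_s=\|\mu_s\|_1$,*
$$
\sum_{s=1}^N\sum_i\mu_{s,i}a_{s,i}^2\le32\kappa^2K_N^2+4K_N\Big(\sum_{s=1}^N\|\zeta_s\|_\infty\Big)^2 .
$$

*Proof.* For vectors and square matrices, define
$$
\|a\|_s^2=\sum_i\mu_{s,i}a_i^2,\qquad \|E\|_s^2=\sum_{i,j}\mu_{s,i}\mu_{s,j}E_{ij}^2,
$$
with the corresponding inner products. Let $\alpha=1/(4\kappa^2)$ and $O_s=a_s(v_s/\mu_s)^\top$.

The weights $\mu_{s,i}\mu_{s,j}$ are symmetric in $i$ and $j$. So the $\|\cdot\|_s$-projection onto the convex set $\{J(B):\|B\|_{\max}\le1\}$ takes the skew-symmetric part, deletes the diagonal blocks, and clips. By line 6, $J(B_{s+1})$ is exactly the projection of $J(B_s)+\alpha O_s$. The set contains $J_0$, so
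$$
\|E_{s+1}\|_s^2\le\|E_s\|_s^2-2\alpha\langle E_s,O_s\rangle_s+\alpha^2\|O_s\|_s^2 .
$$
Here $\langle E_s,O_s\rangle_s=\langle a_s,E_sv_s\rangle_s=\langle a_s,a_s-\zeta_s\rangle_s$. By (6), $\|O_s\|_s^2\le4\kappa^2\|a_s\|_s^2$. Therefore
$$
\|E_{s+1}\|_s^2\le\|E_s\|_s^2-\alpha\|a_s\|_s^2+2\alpha\langle a_s,\zeta_s\rangle_s\le\|E_s\|_s^2-\frac\alpha2\|a_s\|_s^2+2\alpha\|\zeta_s\|_s^2 .
$$
Rearranging,
$$
\|a_s\|_s^2\le8\kappa^2\big(\|E_s\|_s^2-\|E_{s+1}\|_s^2\big)+4K_N\|\zeta_s\|_\infty^2 .
$$
The entries of $E_s$ lie in $[-2,2]$, and the envelope is nondecreasing. Hence $\|E_1\|_1^2\le4K_1^2$, and for $s\ge2$,
$$
\|E_s\|_s^2-\|E_s\|_{s-1}^2\le4(K_s^2-K_{s-1}^2).
$$
The differences $\|E_s\|_s^2-\|E_{s+1}\|_s^2$ therefore sum to at most $4K_N^2$, which proves the lemma. ∎

## C Proof of Theorem 3

We return to global time indices. Fix $t$ and $W\le t$, and set
$$
\theta=\max\big\{10^4\Lambda^2W^{-3/2},\ 72\Lambda V_{t,W}\big\}.
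$$
We show that $\mathrm{gap}_t\le9\theta$. Every gap is at most $2$, so we may assume $W\ge4$.

List in order the epochs that contain at least one of the rounds $t-W+3,\dots,t$. Let their targets be $\gamma_1,\dots,\gamma_r$. Call epoch $j$ *low* if $\gamma_j\le\theta$, and *high* otherwise.

- *Low epochs.* Let $\tau\in[t-W+3,t]$ be a round of a low epoch. Theorem 2(i) gives $\mathrm{gap}_\tau\le5\theta+6V_{t,W}\le6\theta$. The same bound holds for target $0$, where $\mathrm{gap}_\tau\le2\rho_\tau$. So if epoch $j<r$ is low, then $\gamma_{j+1}\le3\theta$.
- *High epochs with $j\ge2$.* The anchor lies in $[t-W+3,t-1]$. The drift from the anchor to round $t$ is thus at most $V_{t,W}\le\gamma_j/(72\Lambda)$. By Theorem 2(ii), the epoch's gaps up to round $t$ are at most $3\gamma_j$. If $j<r$, then also $\gamma_{j+1}\le\gamma_j/2$.

Suppose that all $r$ epochs are high. Then $\gamma_j>2^{r-j}\theta$ for $j\ge2$. The length bound in Theorem 2(i) gives
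$$
\frac W2\le W-2\le26\Big(\frac{2\Lambda^2}\theta\Big)^{2/3}\Big(1+\frac1{1-2^{-2/3}}\Big)\le104\Big(\frac{2\Lambda^2}\theta\Big)^{2/3}.
$$
Hence $\theta\le2\cdot208^{3/2}\Lambda^2W^{-3/2}<10^4\Lambda^2W^{-3/2}$, a contradiction.

So some epoch is low. By the two observations above, every later target in the list is at most $3\theta$. If epoch $r$ is low, then $\mathrm{gap}_t\le6\theta$. Otherwise $r\ge2$ and $\mathrm{gap}_t\le3\gamma_r\le9\theta$. ∎

## D Proof of Corollary 1

Fix an integer $W\ge1$, and apply Theorem 3 in round $t$ with the window $\min\{t,W\}$. Each $\rho_\tau$ occurs in at most $W-1$ of these windows, and $\sum_tt^{-3/2}$ converges. Hence
$$
\text{D-Gap}_T=O\big(\Lambda^2+\Lambda^2TW^{-3/2}+\Lambda(W-1)V_T\big).
$$
Take $W=\lceil(\Lambda T/V_T)^{2/5}\rceil$, or $W=T$ if $V_T=0$. This gives the first bound. The second follows from $V_T\le(TV_T^{(2)})^{1/2}$.

For the third, let $W(t)$ be the smallest $W\in\{2,4,8,\dots\}$ such that $W>t$ or $V_{t,W}>W^{-3/2}$. Theorem 3 with the window $W(t)/2$ gives $\mathrm{gap}_t=O(\Lambda^2W(t)^{-3/2})$. The number of rounds $t\le T$ with $W(t)=W$ is at most
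$$
W+\sum_{t=W}^T\min\{1,W^{3/2}V_{t,W}\}\le W+W\sum_{\tau=2}^T\min\{1,W^{3/2}\rho_\tau\}.
$$
Multiply by $W^{-3/2}$ and sum over the powers of two. The first term contributes $O(1)$. For each $\tau$ with $\rho_\tau>0$, splitting the sum at $W=\rho_\tau^{-2/3}$ gives
$$
\sum_W\min\{W^{-1/2},W\rho_\tau\}=O(\rho_\tau^{1/3}).
$$
This proves the third bound. ∎
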